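# When Tank Filling Has a Unique Outcome: Correlated Play, Finite Needs and Multiple Resources in Participatory Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Tank Filling (ITF) rewards data contributors with service quotas computed from the demands they declare. Luo and Tham showed that it has a unique, Pareto-efficient pure Nash equilibrium when insatiable users share one pool of service. We strengthen this conclusion and widen its setting. Users have concave single-peaked payoffs, and the capacity region is any compact, convex, down-closed set with a submodular support function. We prove that every *coarse correlated* equilibrium yields the same proportionally fair quotas in expectation, and almost surely for strictly concave payoffs. These quotas form a strong Nash equilibrium, and arbitrary no-regret learners reach them on average. For polytopes, submodularity is also necessary: without it, some contribution levels admit pure equilibria with different quotas. Finally, for strictly concave payoffs, a variant of ITF has a unique equilibrium outcome on every packing polytope.

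## I. Introduction

A participatory sensing system can pay for data with the service that the data make possible. In the ITF scheme of Luo and Tham [1], each user declares a demand, and the provider divides a pool $Q_{tot}$ so as to maximize a contribution-weighted welfare function. Their main result [1, Theorem 2] concerns the declarations

$$Q_i^*=\frac{\psi_i/(\Psi+c_i)}{\sum_l\psi_l/(\Psi+c_l)}\,Q_{tot},\tag{1}$$

where $\psi_i$ is a contribution level, $c_i$ a cost and $\Psi$ the quality of service. It states that (1) is the unique Nash equilibrium (NE), is Pareto efficient, and maximizes that welfare function.

A deployed system departs from this model in several ways. A commuter who uses a traffic service needs only so much of it, and the provider does not know how much. The service may come from several servers, each reaching some of the users. Moreover, users adjust their declarations by experience. Such learning is generally guaranteed to approach only the set of coarse correlated equilibria (CCE), which can be far larger than the set of pure NE.

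Two questions follow. Does ITF still determine the outcome when users have finite needs and may randomize, correlate or learn? For which capacity regions does it do so?

We answer the first question affirmatively for concave single-peaked payoffs and *substitutable* regions, meaning those with a submodular support function (Theorem 1). This class includes the single pool and all polymatroids. In the model of [1], with at least two users and concave payoffs, even the declarations are determined: (1) is the only CCE (Corollary 1).

We answer the second question completely for polytopes. The outcome is unique for all contribution levels exactly when the region is substitutable (Theorem 2). For general polytopes we give Bottleneck Tank Filling (BTF), which coincides with ITF on one pool. All its CCE yield the weighted max-min fair quotas, provided payoffs are strictly concave below their peaks (Theorem 3).

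## II. Related Work

ITF is closely related to the bandwidth bidding game of Ma, Lee, Lui and Yau [2]. For a single source, they established uniqueness of the NE and resistance to collusion, and they also considered limited download rates. Bochet, Sakai and Thomson [3] proved, for broad families of division rules under single-peaked preferences, that the unique NE allocation is that of the uniform rule [4]. These are the closest uniqueness results we know. Both concern one commodity and pure strategies.

Passing from NE to CCE can change the outcome. Feldman, Lucier and Nisan [5] showed that all correlated equilibria of a first-price auction are efficient, whereas its CCE need not be. Positive learning results exist for socially concave games [6] and for specific algorithms in the Kelly auction [7]. They use concavity of each payoff in the player's own action. This fails for ITF, where a quota can rise, fall and then stay constant as the declaration grows.

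Several of our tools have earlier sources. Lemma 2 is a form of the inverse isotonicity of substitutes studied by Galichon, Samuelson and Vernet [8]. The link between edge directions and submodular support functions is due to Fujishige, Makino, Takabatake and Kashiwabara [9]. Jain and Vazirani [10] and Chakrabarty and Devanur [11] related submodularity to monotonicity of proportionally fair allocations, in the spirit of Lemma 3. Those works do not study strategic declarations. BTF combines the tanks of [1] with classical progressive filling [12], and induction over bottlenecks was used for congestion control games in [13], [14].

## III. System Model

There are $N$ users, with fixed parameters $\psi_i,c_i,\Psi>0$. Put

$$\kappa_i=1+c_i/\Psi>1,\qquad w_i=\psi_i/\kappa_i .$$

Vector inequalities, maxima $\vee$, minima $\wedge$ and positive parts are taken coordinatewise.

The *capacity region* $\mathcal F\subset\mathbb R_+^N$ is compact, convex and down-closed, and contains a strictly positive vector. Each user declares a demand $Q_i>0$. ITF grants the unique solution $q(Q)$ of

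$$\text{maximize } S=\sum_i\psi_i\log\Big(1+\frac{\Psi q_i}{c_iQ_i}\Big)\quad\text{s.t. } q\in\mathcal F,\ q\le Q .\tag{2}$$

For the *single pool* $\mathcal F=\{q\ge0:\sum_iq_i\le Q_{tot}\}$, this is the scheme of [1].

User $i$ receives the payoff $v_i(q_i)$. We assume that $v_i:[0,\infty)\to\mathbb R$ is continuous, concave and *single-peaked*: it increases strictly up to a *need* $d_i\in(0,\infty]$ and decreases strictly afterwards. The provider knows neither $v_i$ nor $d_i$. We say that user $i$

- is *insatiable* if $d_i=\infty$;
- is *risk averse* if $v_i$ is strictly concave on $[0,d_i)$;
- has a *sharp peak* if $d_i=\infty$, or if $v_i(d_i)-v_i(t)\ge s|t-d_i|$ for some $s>0$ and all $t\ge 0$.

Logarithmic utility up to $d_i$, with an arbitrarily small linear penalty on excess quota, is risk averse and has a sharp peak.

The equilibrium proof in [1] ranks outcomes by the quota received, so it treats insatiable users. We follow that reading. If the logarithm in (2) were itself the payoff, every feasible declaration vector would be an NE.

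A random profile $Q$ is an *$\epsilon$-CCE* if

$$\mathbb E\,v_i(q_i(z,Q_{-i}))\le \mathbb E\,v_i(q_i(Q))+\epsilon\qquad\text{for all } i \text{ and } z>0 .$$

A CCE is a $0$-CCE. Pure NE, mixed NE and correlated equilibria are all CCE. A pure profile is a *strong NE* if no group can change its declarations so that one member gains and no member loses.

For $p\in\mathbb R_+^N$, let $h(p)=\max_{q\in\mathcal F}p\cdot q$. We say that $p$ *supports* $q\in\mathcal F$ if $p\cdot q=h(p)$. The region is *substitutable* if

$$h(p\vee p')+h(p\wedge p')\le h(p)+h(p')\qquad\text{for all }p,p'\in\mathbb R_+^N.\tag{3}$$

Two families illustrate the condition.

- A polymatroid with rank function $f$ has $h(p)=\int_0^\infty f(\{i:p_i>s\})\,ds$, so (3) follows from submodularity of $f$. This covers the single pool and nested regional limits.
- Suppose each server $k$ divides its time among users and serves user $i$ at rate $r_{ki}\ge0$. Then $h(p)=\sum_k\max_i r_{ki}p_i$, and each summand satisfies (3). Such a region need not be a polymatroid.

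Finally, for caps $b\in(0,\infty]^N$, define the weighted proportionally fair allocation [15]

$$y(b)=\arg\max\Big\{\sum_iw_i\log q_i:\ q\in\mathcal F,\ q\le b\Big\},\qquad x^*=y(d).\tag{4}$$

The vector $y(b)$ is unique and strictly positive. For a single pool and insatiable users, $x^*$ equals (1).

## IV. Incentive with Substitutable Capacity

We first show that a user can secure his fair quota with one fixed declaration, provided that nobody currently receives more than his cap. We then remove this proviso by induction.

### A. Guaranteed Quotas

Let $f_i(t;z)=\psi_i\log(1+\Psi t/(c_iz))$. For a price $p\ge0$, the maximizer of $f_i(t;z)-pt$ over $0\le t\le z$ is

$$D_i(p,z)=\big(z-\kappa_i(z-w_i/p)^+\big)^+,\tag{5}$$

where $w_i/0=\infty$. This is the water in tank $i$ at level $1/p$. It is nonincreasing in $p$. It is at most $\min\{z,w_i/p\}$, and it equals $z$ when $z\le w_i/p$.

**Lemma 1.** *Let $\mathcal F$ be any capacity region and $q\in\mathcal F$. Then $q=q(Q)$ if and only if some $p$ supporting $q$ satisfies $q_i=D_i(p_i,Q_i)$ for all $i$. Likewise, $q=y(b)$ if and only if some $p$ supporting $q$ satisfies $q_i=\min\{b_i,w_i/p_i\}$ for all $i$.*

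*Proof.* The set $\mathcal F-\mathbb R_+^N$ has the same nonnegative points as $\mathcal F$, and its normal cone at $q$ consists of the vectors supporting $q$. Small positive vectors are interior to this set and to the boxes $[0,Q]$ and $[0,b]$. The subdifferential sum rule [16, Theorem 23.8] therefore applies to (2) and (4), and gives the stated optimality conditions. ∎

We call such a vector $p$ a *price* of the allocation.

**Lemma 2.** *Let $\mathcal F$ be substitutable, let $p$ support $q$, and let $\pi$ support $y$. Suppose $q_j\le y_j$ whenever $p_j>\pi_j$. Then $q_j=y_j$ for all such $j$, and $p\vee\pi$ supports $y$.*

*Proof.* By (3),

$$\begin{aligned}p\cdot q+\pi\cdot y&\ge h(p\vee\pi)+h(p\wedge\pi)\\&\ge(p\vee\pi)\cdot y+(p\wedge\pi)\cdot q\\&=p\cdot q+\pi\cdot y+\sum_j(p_j-\pi_j)^+(y_j-q_j).\end{aligned}$$

Every term of the last sum is nonnegative. Hence each term vanishes and both inequalities are equalities. ∎

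**Lemma 3.** *Let $\mathcal F$ be substitutable, $b\le b'$, $y=y(b)$ and $y'=y(b')$. Then $y'\wedge b\le y$, and*

$$\sum_i\frac{w_i}{y_i}(y_i-y_i')^+\le\sum_j\frac{w_j}{y_j}(y_j'-b_j)^+ .\tag{6}$$

*Proof.* Let $\pi,\pi'$ be prices of $y,y'$. Whenever $\pi_j>\pi_j'$, Lemma 1 gives $y_j\le y_j'$, so Lemma 2 gives $y_j=y_j'$. Whenever $\pi_j\le\pi'_j$, we have $\min\{y_j',b_j\}\le\min\{w_j/\pi_j,b_j\}=y_j$. This proves the first claim, which implies $(y_j'-y_j)^+\le(y_j'-b_j)^+$.

Since $y$ is feasible under the caps $b'$,

$$0\le\sum_iw_i\log(y_i'/y_i)\le\sum_i\frac{w_i}{y_i}(y_i'-y_i).$$

Separating positive and negative terms gives (6). ∎

**Lemma 4.** *Let $\mathcal F$ be substitutable. Fix a profile $Q$, caps $b$ and a user $i$, and put $q=q(Q)$ and $y=y(b)$.*

*(i) If $q\le b$, then $q_i(z,Q_{-i})\ge z-\kappa_i(z-y_i)^+$ for every $z>0$. In particular, any declaration $z\le y_i$ is granted in full.*

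*(ii) Whether or not $q\le b$, every $z\in(0,y_i]$ satisfies*

$$0\le z-q_i(z,Q_{-i})\le\frac{\kappa_iy_i}{w_i}\sum_j\frac{w_j}{y_j}(q_j-b_j)^+ .$$

The hypothesis in (i) restricts only the quotas received before the deviation. The declarations may exceed the caps by any amount.

*Proof.* (i) Let $p,\pi$ be prices of $q,y$. If $p_j>\pi_j$, then $q_j\le\min\{b_j,w_j/p_j\}\le y_j$. By Lemma 2, $q_j=y_j$ for these $j$, and $\rho=p\vee\pi$ supports $y$. For every $j$ we then have

$$D_j(\rho_j,Q_j)\le y_j\le w_j/\rho_j .\tag{7}$$

The first inequality holds because $D_j(\rho_j,Q_j)$ is at most both $D_j(p_j,Q_j)=q_j\le b_j$ and $w_j/\pi_j$. The second follows from Lemma 1 if $\rho_j=\pi_j$, and from $y_j=q_j\le w_j/p_j$ otherwise.

Now let $q'=q(z,Q_{-i})$ have price $p'$, and consider two cases.

1. $p_i'\le\rho_i$. Then $q_i'\ge D_i(\rho_i,z)\ge z-\kappa_i(z-y_i)^+$ by (5) and (7).
2. $p_i'>\rho_i$. By (7), every $j\ne i$ with $p_j'>\rho_j$ has $q_j'\le y_j$. If $q_i'<y_i$, then Lemma 2 applied to $(p',q')$ and $(\rho,y)$ would give $q_i'=y_i$, a contradiction. Hence $q_i'\ge y_i\ge z-\kappa_i(z-y_i)^+$.

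(ii) Apply (i) with the caps $b'=b\vee q$, and put $y'=y(b')$. This gives $z-q_i(z,Q_{-i})\le\kappa_i(y_i-y_i')^+$. Now use (6) and $(y_j'-b_j)^+\le(q_j-b_j)^+$. ∎

### B. Equilibrium Service Demands

**Theorem 1.** *Let $\mathcal F$ be substitutable and let the payoffs be concave and single-peaked. Under ITF:*

*(a) The profile $Q=x^*$ is a strong NE and is granted in full. The allocation $x^*$ is Pareto efficient in $\mathcal F$, and $S$ attains its maximum over all declarations.*

*(b) In every CCE, $\mathbb Eq_i=x_i^*$ and $\mathbb Ev_i(q_i)=v_i(x_i^*)$ for all $i$. Every risk-averse user receives $x_i^*$ almost surely.*

*(c) As $\epsilon\to0$, the errors $|\mathbb Eq_i-x_i^*|$ and $|\mathbb Ev_i(q_i)-v_i(x_i^*)|$ tend to zero uniformly over all $\epsilon$-CCE. So does $\mathbb E|q_i-x_i^*|$ for every risk-averse user. If all peaks are sharp, the first two errors are $O(\epsilon)$.*

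Here and in the proof, constants depend on the region, the parameters and the payoffs, but not on $\epsilon$ or the equilibrium.

*Proof.* *Part (a).* Since $x^*$ is feasible and $S$ is increasing in $q$, we have $q(x^*)=x^*$. As in [1], each term of $S$ then attains its upper bound $\psi_i\log(1+\Psi/c_i)$.

Set $b_i^*=d_i$ if $x_i^*=d_i$, and $b_i^*=\infty$ otherwise. Lemma 1 shows that $y(b^*)=x^*$. By single-peakedness, $v_i(t)\ge v_i(x_i^*)$ implies $x_i^*\le t\le b_i^*$. The objective in (4) is strictly increasing, so

$$q\in\mathcal F\ \text{ and }\ v_i(q_i)\ge v_i(x_i^*)\text{ for all }i\quad\Longrightarrow\quad q=x^*.\tag{8}$$

This proves Pareto efficiency.

Suppose a group deviates from $x^*$, the resulting quotas are $q$, and no member loses. Members have $q_i\le b_i^*$, and outsiders have $q_i\le x_i^*\le b_i^*$. By Lemma 4(i), every outsider receives $x_i^*$. Then (8) gives $q=x^*$, so no member gains.

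*Parts (b) and (c).* A CCE is an $\epsilon$-CCE for every $\epsilon>0$, so it suffices to prove (c).

*Step 1: ordering the users whose needs are met.* Start with $A_0=\emptyset$. Given $A_k$, let $b^k$ equal $d$ on $A_k$ and $\infty$ elsewhere, and put

$$y^k=y(b^k),\qquad A_{k+1}=A_k\cup\{i:y_i^k\ge d_i\}.$$

Let $K\le N$ be the first index with $A_{K+1}=A_K$. Then $y^K\le d\le b^K$, so $y^K=x^*$, and $x_i^*<d_i$ outside $A_K$. Lemma 3 gives $x^*\ge y^k\wedge d$ for every $k$, so $x_i^*=d_i$ on $A_K$.

*Step 2: bounding payoff losses.* Let $Q$ be an $\epsilon$-CCE with quotas $q$. Define

$$\eta_i=v_i(x_i^*)-\mathbb Ev_i(q_i),\qquad \Delta_k=\sum_{j\in A_k}\mathbb E|q_j-d_j| .$$

On $[0,x_i^*]$, concavity gives $v_i(t)\ge v_i(x_i^*)-L_i(x_i^*-t)$, where $L_i=(v_i(x_i^*)-v_i(0))/x_i^*$. Consider the deviation $z=x_i^*$ and apply Lemma 4(ii) with caps $b^k$. We obtain a constant $C$ such that

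$$\eta_i\le\epsilon+C\Delta_k\qquad\text{whenever }x_i^*\le y_i^k.\tag{9}$$

This applies to every $i\in A_{k+1}\setminus A_k$. With $k=K$, it applies to every user.

*Step 3: users in $A_K$.* Quotas lie in a bounded interval and each peak is unique. Hence for every $\delta>0$ there is $s>0$ such that

$$|t-d_i|\le\delta+\frac{v_i(d_i)-v_i(t)}{s}$$

for all $i\in A_K$ and all possible quotas $t$. Taking expectations and using (9),

$$\Delta_{k+1}\le\Delta_k+N\delta+N(\epsilon+C\Delta_k)/s,\qquad\Delta_0=0 .$$

Let $\epsilon\to0$ and then $\delta\to0$. Induction on $k$ shows that $\Delta_K\to0$ uniformly. If all peaks are sharp, we may take $\delta=0$, and then $\Delta_K=O(\epsilon)$.

Put $\gamma=\epsilon+\Delta_K$. For $i\in A_K$ we have $\mathbb E|q_i-x_i^*|\le\gamma$ and $0\le\eta_i=O(\gamma)$.

*Step 4: the remaining users.* Let $i\notin A_K$. Since $0<x_i^*<d_i$, the right derivative $g_i$ of $v_i$ at $x_i^*$ is positive and finite. The function

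$$G_i(t)=v_i(x_i^*)+g_i(t-x_i^*)-v_i(t)$$

is nonnegative, so

$$0\le\mathbb EG_i(q_i)=\eta_i+g_i(\mathbb Eq_i-x_i^*).\tag{10}$$

With (9), this gives $\mathbb Eq_i\ge x_i^*-O(\gamma)$. By Step 3, the same lower bound holds on $A_K$.

Let $\pi$ be a price of $x^*$. Convexity gives $\mathbb Eq\in\mathcal F$, so $\pi\cdot(\mathbb Eq-x^*)\le0$. For $i\notin A_K$ we have $\pi_i=w_i/x_i^*>0$. The lower bounds on the other coordinates therefore give $\mathbb Eq_i\le x_i^*+O(\gamma)$.

Now (9) and (10) show that $|\eta_i|$ and $\mathbb EG_i(q_i)$ are $O(\gamma)$. If user $i$ is risk averse, the continuous convex function $G_i$ vanishes only at $x_i^*$. As $q_i$ is bounded, $\mathbb E|q_i-x_i^*|\to0$ uniformly. ∎

For pure NE, concavity is unnecessary. Lemma 4(i) gives $q_j=d_j$ on $A_1,A_2,\dots$ in turn. Every user can then secure $x_i^*$, and (8) gives $q=x^*$.

In the original model we can also identify the declarations.

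**Corollary 1.** *Consider a single pool and $N\ge2$ insatiable users with concave payoffs. The only CCE is the deterministic profile (1). If $v_i(t)=t$ for all $i$, every $\epsilon$-CCE satisfies $\sum_i|\mathbb Eq_i-Q_i^*|\le2N\epsilon$.*

*Proof.* Write $Q_j^*=\lambda w_j$. Fix $i$ and $Q_{-i}$, and let user $i$ declare $z=Q_i^*+\delta$ with $\delta>0$.

1. If $Q_{-i}=Q_{-i}^*$, the pool is exhausted and the others take at most $Q_{tot}-Q_i^*$. So user $i$ receives at least $Q_i^*$.
2. Suppose $Q_{-i}\ne Q^*_{-i}$. By (5), $D_j(1/\lambda,Q_j)\le Q_j^*$, with equality only if $Q_j=Q_j^*$. By continuity, all small $\delta$ satisfy
$$z+\sum_{j\ne i}D_j(w_i/z,Q_j)<Q_{tot}.$$
Let $p$ be a price of $q(z,Q_{-i})$. If $\max_jp_j\ge w_i/z$, then the pool is exhausted and every user with positive quota has the maximal price, contradicting the display. Hence $p_i<w_i/z$, and user $i$ receives $z$.

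Now let $Q$ be a CCE, and put

$$X_\delta=\big[v_i(q_i(Q_i^*+\delta,Q_{-i}))-v_i(Q_i^*)\big]/\delta .$$

Theorem 1(b) gives $\mathbb EX_\delta\le0$. By Lemma 4(i) with infinite caps, the deviation yields at least $Q_i^*-(\kappa_i-1)\delta$, so $X_\delta$ is uniformly bounded below for small $\delta$. The two cases give $\liminf_{\delta\to0}X_\delta\ge g_i\mathbf 1\{Q_{-i}\ne Q^*_{-i}\}$, with $g_i>0$ as in Step 4. By Fatou's lemma, $Q_{-i}=Q_{-i}^*$ almost surely. Applying this to two different users proves the first claim.

For the second claim, Lemma 4(i) gives $\mathbb Eq_i\ge Q_i^*-\epsilon$. The shortfalls thus total at most $N\epsilon$. The excesses total no more than the shortfalls, because $\sum_i\mathbb Eq_i\le\sum_iQ_i^*$. ∎

The linear order in $\epsilon$ cannot be improved. With linear payoffs, let every user declare $Q_i^*-\delta$. By Lemma 4(i), a deviator cannot reduce the others' quotas, so he gains at most $N\delta$. This is an $N\delta$-CCE with total error $N\delta$.

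### C. Learning the Service Demands

Suppose the same game is played in $T$ slots, with profiles $Q^1,\dots,Q^T$. Let $R_T\ge0$ bound every user's regret

$$\sup_{z>0}\sum_{t=1}^T\big[v_i(q_i(z,Q^t_{-i}))-v_i(q_i(Q^t))\big].$$

**Corollary 2.** *Under the assumptions of Theorem 1, if $R_T=o(T)$, then $\frac1T\sum_tq(Q^t)\to x^*$. If all peaks are sharp, the error is $O(R_T/T)$. For every risk-averse user, $\frac1T\sum_t|q_i(Q^t)-x_i^*|\to0$.*

*Proof.* The profile in a uniformly random slot is an $(R_T/T)$-CCE. Apply Theorem 1(c). ∎

In practice, therefore, users need not compute $x^*$ or know one another's needs. They may also run different learning algorithms.

## V. Incentive with General Capacity

We now consider an arbitrary *packing polytope*

$$\mathcal F=\{q\ge0:\ a^r\cdot q\le B_r,\ r=1,\dots,m\},\tag{11}$$

where $a^r\ge0$ and $B_r>0$. User $i$ *uses* resource $r$ if $a_i^r>0$, and every user uses some resource. At a strictly positive point, the supporting vectors are exactly the nonnegative combinations of the rows $a^r$ that are tight there. We write $\mathbf e_j$ for the $j$th unit vector.

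### A. The Limits of ITF

**Lemma 5.** *Let all users be insatiable and let $x\in\mathcal F$ be strictly positive. Suppose that for each $i$, some $p$ supporting $x$ satisfies $p_i=w_i/x_i$ and $p_j\le w_j/x_j$ for all $j$. Then $Q=x$ is an NE of ITF, with quotas $x$.*

*Proof.* Clearly $q(x)=x$. Suppose user $i$ declares $z$ and the resulting quotas $q'$ have $q_i'>x_i$. Then $z>x_i$, so $x$ remains feasible in (2). Take the vector $p$ associated with $i$.

For $j\ne i$, the point $x_j=D_j(p_j,x_j)$ maximizes $f_j(t;x_j)-p_jt$ on $[0,x_j]$. For user $i$ we have $D_i(p_i,z)\le x_i<q_i'$, so the strictly concave function $f_i(t;z)-p_it$ is larger at $x_i$ than at $q_i'$. Summing gives $S(q')-S(x)<p\cdot(q'-x)\le0$, which contradicts the optimality of $q'$. ∎

**Theorem 2.** *Fix a packing polytope $\mathcal F$, the costs $c_i$ and $\Psi$. The following are equivalent for ITF.*

1. *$\mathcal F$ is substitutable.*
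2. *For all contribution levels and all concave single-peaked payoffs, all CCE have the same expected quotas.*
3. *For all contribution levels, with $v_i(t)=t$, all pure NE have the same quotas.*
4. *No edge direction of $\mathcal F$ has two nonzero entries of the same sign.*

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate.

*$3\Rightarrow4$.* Suppose an edge has direction $u$ with, after relabeling, $u_1,u_2>0$. We construct two NE.

We first find a strictly positive point with two supporting vectors whose maximum does not support it. Let $x^0$ be the midpoint of the edge, $I$ its support, and $J_0$ its set of tight resources. Then $u$ vanishes outside $I$, and the restricted rows $a^r_I$, $r\in J_0$, span the hyperplane $u_I^\perp\subset\mathbb R^I$. Each of these rows is nonzero, because $B_r>0$. The polyhedron

$$P=\{\xi:\ \xi_k=1\ (k\notin I),\ \ a^r\cdot\xi\le0\ (r\in J_0)\}$$

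is therefore nonempty, as we may take $\xi_I$ very negative. Its lineality space is $\mathbb Ru$.

Choose $\xi$ in a minimal face of $P$, and let $J\subseteq J_0$ index the inequalities active at $\xi$. The rows $a_I^r$, $r\in J$, still span $u_I^\perp$. For small $\theta>0$, the point $x^1=x^0+\theta\xi$ is strictly positive and feasible, and its tight resources are exactly $J$. Every vector supporting $x^1$ is thus orthogonal to $u$.

Choose $\mu_r$ with $\sum_{r\in J}\mu_ra_I^r=u_2\mathbf e_1-u_1\mathbf e_2$. For small $\sigma>0$, both

$$p=\sum_{r\in J}a^r\qquad\text{and}\qquad p'=\sum_{r\in J}(1+\sigma\mu_r)a^r$$

support $x^1$. However, $(p\vee p')\cdot u=\sigma u_1u_2>0$, so $p\vee p'$ does not.

Next, take a maximal point $x\ge x^1$ of $\mathcal F$. It agrees with $x^1$ on the users of resources in $J$, and $p,p'$ vanish on all other users. Hence $p$ and $p'$ support $x$, while $p\vee p'$ does not. By maximality, the sum $p''$ of all rows tight at $x$ is strictly positive. The set of vectors supporting $x$ is closed, so for small $\tau>0$ the strictly positive vector $\rho=p\vee p'\vee\tau p''$ does not support $x$.

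Set $\psi_i=\kappa_i\rho_ix_i$, so that $w_i/x_i=\rho_i$. Each coordinate of $\rho$ is attained by one of $p$, $p'$ and $\tau p''$, so $x$ is an NE by Lemma 5. By Lemma 1, the vector $(w_i/x_i^*)_i$ supports $x^*$, so $x^*$ is also an NE by Lemma 5. Since $\rho$ does not support $x$, we have $x\ne x^*$.

*$4\Rightarrow1$.* This implication is essentially from [9]; we include a proof. Extend $h$ to $\mathbb R^N$ by the same formula, and fix $i\ne j$ and $\delta>0$. For almost every $p$, the line $p+\mathbb R\mathbf e_j$ misses the normal cones of all faces of dimension at least two, and meets those of edges in finitely many points.

As $p_j$ increases along such a line, the maximizing vertex $\nabla h$ moves along edges in directions $u$ with $u_j>0$. By statement 4, these directions have $u_i\le0$. Hence $\partial_ih(p+\delta\mathbf e_j)\le\partial_ih(p)$ almost everywhere. The Lipschitz function $h(p+\delta\mathbf e_j)-h(p)$ is therefore nonincreasing in $p_i$. Decreasing differences in every pair of coordinates are equivalent to submodularity [17]. ∎

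### B. Bottleneck Tank Filling

On other polytopes we keep the tanks but change how they are filled.

**Algorithm 1: Bottleneck Tank Filling (BTF)**

1. Start at level $\ell=0$, with all tanks empty and no user frozen.
2. Raise $\ell$ continuously. Each unfrozen user $i$ holds $D_i(1/\ell,Q_i)$.
3. When a resource becomes tight, permanently freeze the holdings of all its users.
4. Stop when every user is frozen or holds $Q_i$, and grant the holdings.

On a single pool, BTF equals ITF by Lemma 1. In general, it need not solve (2) away from equilibrium.

Running the same process with holdings $\min\{d_i,w_i\ell\}$ gives the weighted max-min fair allocation $x^\circ$ with caps $d$ [12]. Put $\ell_i=x_i^\circ/w_i>0$. By construction, a user with $x_i^\circ<d_i$ has a *bottleneck*: a resource that he uses, that is tight at $x^\circ$, and whose users all have $\ell_j\le\ell_i$.

**Theorem 3.** *Let $\mathcal F$ be any packing polytope, and let all users be risk averse with concave single-peaked payoffs. Under BTF, every CCE yields $x^\circ$ almost surely. The profile $Q=x^\circ$ is a strong NE, is granted in full, and is Pareto efficient.*

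*Proof.* In this proof, $q(Q)$ denotes the output of BTF. We first show that

$$q_j(Q)=x_j^\circ\ \text{ for all } j \text{ with }\ell_j<\ell_i\quad\Longrightarrow\quad q_i(x_i^\circ,Q_{-i})=x_i^\circ.\tag{12}$$

Consider the run on $Q$ at levels $\ell<\ell_i$. A user with $\ell_j<\ell_i$ holds at most his final quota $x_j^\circ$. Any other user, including $i$, holds at most $w_j\ell<x_j^\circ$.

Replace the holding of $i$ by $D_i(1/\ell,x_i^\circ)$, which is also below $x_i^\circ$. Both before and after this replacement, every resource used by $i$ is slack, and the other resources are unaffected. The modified trajectory is therefore the run on $(x_i^\circ,Q_{-i})$ below level $\ell_i$. In that run, user $i$ is not frozen before level $\ell_i$, where he holds $x_i^\circ$. This proves (12).

Now let $Q$ be any random profile in which each user $i$ either has $\mathbb Ev_i(q_i)\ge v_i(x_i^\circ)$, or gains nothing in expectation by switching to $x_i^\circ$. We show that $q=x^\circ$ almost surely, by induction on the distinct values $\ell$ of the $\ell_i$.

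Assume the claim for users with $\ell_j<\ell$. By (12), every user with $\ell_i=\ell$ has $\mathbb Ev_i(q_i)\ge v_i(x_i^\circ)$. Jensen's inequality and single-peakedness then give $\mathbb Eq_i\ge x_i^\circ$. There are two cases.

1. If $x_i^\circ=d_i$, uniqueness of the peak gives $q_i=d_i$ almost surely.
2. Otherwise, let $r$ be a bottleneck of $i$. All its users have $\mathbb Eq_j\ge x_j^\circ$, while $a^r\cdot\mathbb Eq\le B_r=a^r\cdot x^\circ$. Thus $\mathbb Eq_i=x_i^\circ$, and Jensen's inequality is an equality. Since $v_i$ is strictly concave near $x_i^\circ$, we get $q_i=x_i^\circ$ almost surely.

This completes the induction. Its hypothesis holds for every CCE and for the profile $x^\circ$. It also holds for every group deviation from $x^\circ$ in which no member loses, because outsiders already declare $x_i^\circ$. This proves the equilibrium claims.

Finally, suppose $q\in\mathcal F$ is at least as good as $x^\circ$ for everyone. Then $q\ge x^\circ$. Each user is at his peak or uses a resource tight at $x^\circ$, so $q=x^\circ$. ∎

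## VI. Performance Evaluation

Two small instances, solved exactly, show the role of the assumptions. In both, $N=3$, $w_i=1$ and $\kappa_i=2$.

### A. Effect of the Capacity Region

Let the users be insatiable, with constraints $q_1+q_2\le1$ and $q_1+q_3\le1$. For every $s\in[1/3,1/2]$, the profile $(s,1-s,1-s)$ is an NE of ITF. Indeed, Lemma 5 applies with the vectors

$$\frac{(2,1,1)}{2s},\qquad\frac{(1,1,0)}{1-s},\qquad\frac{(1,0,1)}{1-s}$$

for users 1, 2 and 3. Thus ITF has a continuum of equilibrium outcomes. Under BTF with risk-averse users, every CCE yields $(1/2,1/2,1/2)$.

### B. Effect of the Payoffs

Take a single pool with $Q_{tot}=5$ and $d=(\infty,\infty,1)$, so that $x^*=(2,2,1)$. Consider the profiles $(2,2,3)$, $(3,1,1)$ and $(1,3,1)$. The first yields $(2,2,1)$ and the other two are granted in full, so user 3 is always at his peak.

Suppose user 1 or user 2 switches to $2+\delta$, with $\delta>0$. By (5), he receives $2-\min\{\delta/2,2\}$ against the first profile, and at most $2+\min\{\delta,1\}$ against the others. A declaration of at most 2 yields at most 2. This gives the first two observations below.

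- *Linear payoffs allow random quotas.* Let $v_1(t)=v_2(t)=t$, and play the three profiles with probabilities $0.9$, $0.05$ and $0.05$. Users 1 and 2 each earn 2, and no deviation earns more. So risk aversion cannot be dropped from the almost-sure claim in Theorem 1(b).
- *Nonconcave payoffs can change the mean.* Replace $v_2$ by $t+2(t-2)^+$, and use probabilities $0.9$, $0.06$ and $0.04$. Users 1 and 2 earn $2.02$ and $2.06$, while deviations earn at most 2. This CCE has $\mathbb Eq=(2.02,1.98,1)\ne x^*$.
- *A flat peak allows several pure outcomes.* If $v_3(t)=\min\{t,1\}$, then both $(2,2,1)$ and $(5/3,5/3,5/3)$ are NE.

## VII. Conclusion

For concave single-peaked payoffs and substitutable capacity, ITF has one expected outcome across all coarse correlated equilibria. That outcome is efficient, resists group deviations, and is reached on average by no-regret learning. Among packing polytopes, substitutability is exactly the condition for uniqueness at all contribution levels. For risk-averse users, BTF gives a unique outcome without this condition.

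Some limitations remain. As in [1], contributions are fixed, and the optimality of $S$ refers to declared demands; with respect to true needs, ITF's equilibrium maximizes (4). The constant in Theorem 1(c), as obtained here, may grow exponentially with $N$. We have not proved a convergence rate for BTF.
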